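# An Exact Learning Algorithm for Low-Width Networks of Unknown Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional functions and tensor networks describe a function of many variables through a graph whose cuts carry little information. Provable algorithms for learning them usually need the graph in advance, or need special gates or generic parameters. We remove these requirements when the function can be evaluated exactly. We show that a function whose Hessian has low rank across the cuts of some tree is the critical value of a signed sum of its own restrictions to a few variables. The restrictions can be chosen in polynomial time from the Hessian at one random point. As a result, every polynomial in $n$ variables, of degree less than $q$ in each, that is computed by an unknown network of treewidth $w$ can be learned exactly in time $q^{O(w)}\mathrm{poly}(n)$, while $q^w$ queries are necessary. Tensor networks of rank $r$ and degree $d$ on an unknown tree can be learned in time $r^{O(\log r)}\mathrm{poly}(n,d)$. Both results hold in the worst case in characteristic zero, and the output is an arithmetic circuit.

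## 1 Introduction

Functions built by composing small pieces along a sparse graph are a standard model of what deep networks represent efficiently (Poggio et al., 2017). The treewidth of the graph bounds how many numbers one part of the computation exchanges with the rest. Tree tensor networks are the case in which these messages combine multilinearly. They include tensor trains, read-once oblivious algebraic branching programs (ROABPs), and the marginals of latent variable models of low treewidth.

Learning such functions is difficult even when the learner chooses the inputs. If the tree or variable order is given, tensor networks can be learned by linear algebra (Beimel et al., 2000; Klivans & Shpilka, 2006; Marušić & Worrell, 2015). If the structure is unknown, the classical positive results concern read-once formulas (Bshouty et al., 1995; Bshouty & Bshouty, 1998; Shpilka & Volkovich, 2014). There each message is a single number, and the gates have prescribed forms.

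Much less is known once the messages are wider. Bhargava et al. (2024) showed that finding the best variable order of an ROABP is NP-hard. Their algorithm is efficient on generic instances, but has worst-case running time exponential in $n$. Methods for finding the tree of a tensor network are heuristic (Ballani & Grasedyck, 2014) or assume a gap (Cohen, 2026). This leaves a basic question: is small width alone enough for efficient learning?

We answer this question affirmatively for exact evaluation queries. A polynomial computed by a network of treewidth $w$ can be learned in time $q^{O(w)}\mathrm{poly}(n)$, whatever its graph and its polynomial gates. This is polynomial for constant treewidth and polynomial degree. It is also polynomial for logarithmic treewidth and bounded individual degree, and the exponent $O(w)$ is optimal up to its constant. For tensor networks and ROABPs of unknown structure we obtain time $r^{O(\log r)}\mathrm{poly}(n,d)$, which is polynomial for all ranks up to $2^{O(\sqrt{\log n})}$. To our knowledge, neither class was known to be learnable in time $\mathrm{poly}(n,d)$ for every fixed width, or with an exponent of $n$ independent of the width.

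The main idea is to let a few input variables stand in for the hidden messages. Suppose the mixed Hessian of $f(x,y)$ has rank $k$. We show that for suitable sets of $k$ coordinates $a$ of $x$ and $b$ of $y$,

$$f(x,y)=\operatorname{crit}_{a,b}\big[f(x,b)+f(a,y)-f(a,b)\big],$$

where omitted coordinates are held at a base point. Every term on the right is a restriction of $f$. It can therefore be queried, it inherits the width of $f$, and it can be split again. The cuts we use need not be cuts of the true network.

Several ingredients have precedents. Replacing a hidden separator by observed variables from its two sides is the device behind observable representations (Hsu et al., 2009; Parikh et al., 2012) and cross approximation (Oseledets & Tyrtyshnikov, 2010). Those constructions are linear and use a known tree. Abelson (1980) introduced the mixed Hessian rank as a lower bound on communication; see also Blanc et al. (2026). Taking critical values is the classical rule for composing generating functions in symplectic geometry (Guillemin & Sternberg, 2013). Our search for cuts uses the cut-rank method of Oum & Seymour (2006) and the random weights of Svitkina & Fleischer (2011).

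**Organization of paper.** After fixing notation, we show that both model classes have Hessians of low rank across the cuts of a tree. We derive the representation for one cut, explain how to find cuts, and assemble the algorithm. We then treat tensor networks on few variables and discuss the choice of base point. The theorems are stated and proved in Section 9.

## 2 Notation

We work over a field $\mathbb F$ of characteristic zero. A query returns the value of the target at a chosen point. Queries, field operations and zero tests have unit cost. A *circuit* uses addition, multiplication and constants. Randomized algorithms fail with probability at most $\delta$, and we suppress factors polynomial in $\log(1/\delta)$.

**Trees and cuts.** A *tree on* $V$ is a tree of maximum degree three whose leaves are the elements of $V$. Each edge defines a cut $(S,V\setminus S)$. For every $W\subseteq V$ with $|W|\ge2$, some edge is *balanced for* $W$, meaning that each side contains at least $|W|/3$ elements of $W$. Otherwise we could direct every edge toward the side with more than two thirds of $W$, and no vertex could be a sink.

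**Submatrices.** We write $M[I,J]$ for the submatrix with rows $I$ and columns $J$. If $M$ has rank at most $k$ and $M[I,J]$ is an invertible $k\times k$ matrix, then

$$M[i,j]=M[i,J]\,M[I,J]^{-1}M[I,j]\qquad\text{for all }i,j. \tag{1}$$

**Critical values.** A formal power series $\Phi(x,u)$ is *nondegenerate in* $u$ if $\nabla_u\Phi(0)=0$ and $\nabla_u^2\Phi(0)$ is invertible. By the formal implicit function theorem, there is then a unique vector of series $u^*(x)$ with $u^*(0)=0$ and $\nabla_u\Phi(x,u^*(x))=0$. We define $\operatorname{crit}_u\Phi=\Phi(x,u^*(x))$. The chain rule gives

$$\nabla_x\operatorname{crit}_u\Phi=\Phi_x,\qquad
\nabla_x^2\operatorname{crit}_u\Phi=\Phi_{xx}-\Phi_{xu}\Phi_{uu}^{-1}\Phi_{ux}. \tag{2}$$

Here subscripts denote derivatives, evaluated at $(x,u^*(x))$. The same formulas hold along any analytic family of nondegenerate critical points.

## 3 Networks of Low Width

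A *network* is a directed acyclic graph with one input node for each variable $x_1,\dots,x_n$. Every other node $v$ is a gate whose value is $y_v=g_v(\text{parents of }v)$. One gate $o$ gives the output $f(x)$. Unless stated otherwise, the $g_v$ are arbitrary polynomials. There is no bound on their number or their degrees.

The *treewidth* of the network is that of its moral graph, in which each gate forms a clique with its parents. Read-once formulas with binary gates have treewidth at most two. An input may feed many gates, and those edges count toward the treewidth.

A polynomial $f$ has *tree rank* at most $r$ if there is a tree on $[n]$ such that, for each of its cuts $(S,S')$,

$$f=\sum_{j=1}^r g_j(x_S)\,h_j(x_{S'}) \tag{3}$$

for some polynomials $g_j,h_j$. Tree tensor networks of bond dimension $r$ have this property. An ROABP of width $w$ is an entry of a product $M_1(x_{\pi(1)})\cdots M_n(x_{\pi(n)})$ of $w\times w$ polynomial matrices. It has tree rank at most $w^2$, since prefixes have rank at most $w$ and single variables have rank at most $w^2$.

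We use one parameter for both classes. Let $f$ be a polynomial or a formal power series, and let $H=\nabla^2f$. Ranks of matrices of series are taken over the field of fractions. We say that $f$ has *Hessian width* at most $r$ if some tree on $[n]$ satisfies $\operatorname{rank}H[S,S']\le r$ for all its cuts.

**Lemma 1.** *A polynomial of tree rank $r$ has Hessian width at most $r$. A function computed by a network of treewidth $w$, with polynomial or real analytic gates, has Hessian width at most $2w+2$.*

*Proof.* Equation (3) gives $H[S,S']=\sum_j\nabla g_j\nabla h_j^\top$, which proves the first claim.

For the second, we use the Lagrangian form of backpropagation (LeCun, 1988):

$$L(x,y,\lambda)=y_o+\sum_v\lambda_v(g_v-y_v).$$

The Jacobian $J=\partial(g-y)/\partial y$ is triangular with diagonal entries $-1$. Hence for each $x$ there is a unique critical point in $(y,\lambda)$, and its value is $f(x)$. Let $K$ be the full Hessian of $L$ there, and let $E$ index the variables $(y,\lambda)$. The block

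$$K[E,E]=\begin{pmatrix}*&J^\top\\ J&0\end{pmatrix}$$

is invertible. By (2), $H$ is its Schur complement in $K$.

Assign $x_i$ to input node $i$, and assign $y_v,\lambda_v$ to gate $v$. An entry of $K$ vanishes unless its two indices belong to equal or adjacent nodes of the moral graph.

Take a tree decomposition of width $w$. By duplicating and pruning bags, we may assume that its tree has maximum degree three and that each network node has its own leaf bag containing it. Each tree edge then partitions the network nodes according to their leaves. The bag $Z$ at either end of this tree edge meets every moral edge that crosses the partition.

Let $(I_1,I_2)$ be the corresponding partition of the indices of $K$. The nonzero entries of $K[I_1,I_2]$ are covered by a total of at most $2|Z|$ rows and columns. Its rank is therefore at most $2w+2$.

Put $S=I_1\setminus E$ and $S'=I_2\setminus E$. The matrix $K[S\cup E,S'\cup E]$ is obtained from $K[I_1,I_2]$ by adding $|E\cap I_2|$ rows and $|E\cap I_1|$ columns. Thus

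$$\operatorname{rank}H[S,S']=\operatorname{rank}K[S\cup E,S'\cup E]-|E|\le 2w+2.$$

The subtree spanned by the leaves of the input nodes is the required tree. ∎

For $C\subseteq[n]$, let $f_C$ be the restriction of $f$ obtained by setting all variables outside $C$ to zero. Restricting or translating variables does not increase the tree rank or the Hessian width of a polynomial.

We call $f$ *regular* if

$$\operatorname{rank}H(0)[S,S']=\operatorname{rank}H[S,S']\qquad\text{for all disjoint }S,S'\subseteq[n]. \tag{4}$$

Section 8 shows that a random translation makes $f$ regular.

## 4 Representation for a Single Cut

Let the variables be divided into $x$, indexed by $S$, and $y$, indexed by $S'$. For $A\subseteq S$ and $B\subseteq S'$, write $x=(x_A,x')$ and $y=(y_B,y')$. Let $a$ and $b$ be new variables indexed by $A$ and $B$, and define

$$\Phi(x,y,a,b)=f(x;b,0)+f(a,0;y)-f(a,0;b,0). \tag{5}$$

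The three terms are $f_{S\cup B}$, $f_{A\cup S'}$ and $f_{A\cup B}$.

**Lemma 2.** *Suppose that $|A|=|B|=k$, that $H[S,S']$ has rank at most $k$, and that $H(0)[A,B]$ is invertible. Then $\Phi$ is nondegenerate in $(a,b)$, and $f=\operatorname{crit}_{a,b}\Phi$.*

*Proof.* The gradients are

$$\begin{aligned}
\nabla_a\Phi&=(\nabla_Af)(a,0;y)-(\nabla_Af)(a,0;b,0),\\
\nabla_b\Phi&=(\nabla_Bf)(x;b,0)-(\nabla_Bf)(a,0;b,0).
\end{aligned} \tag{6}$$

Both vanish at the origin. The Hessian in $(a,b)$ at the origin has zero diagonal blocks, and its off-diagonal blocks are $-H(0)[A,B]$ and its transpose. So $\Phi$ is nondegenerate. Let $(a^*,b^*)$ be the critical point, let $h=\operatorname{crit}_{a,b}\Phi$, and let $G=\nabla^2h$.

We show that $f$ and $h$ have the same boundary values, that they solve the same differential equation, and that the solution is unique.

*Boundary values.* Set $y'=0$. If $b=y_B$, the first line of (6) vanishes for every $a$. With this choice of $b$, the second line can be solved for $a$, because its Jacobian in $a$ is invertible at the origin. By uniqueness of the critical point, $b^*=y_B$ when $y'=0$. The last two terms of (5) then cancel, so $h=f$ when $y'=0$. By symmetry, $h=f$ when $x'=0$. In particular, $G(0)[A,B]=H(0)[A,B]$.

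*The differential equation.* By (2), $\nabla_xh=(\nabla_Sf)(x;b^*,0)$. This depends on $y$ only through the $k$ series $b^*$, so $G[S,S']$ has rank at most $k$. By (1), both $M=H$ and $M=G$ satisfy

$$M[i,j]=M[i,B]\,M[A,B]^{-1}M[A,j]\qquad(i\in S\setminus A,\ j\in S'\setminus B). \tag{7}$$

The inverse in (7) is a matrix of power series, since its argument is invertible at the origin.

*Uniqueness.* Suppose that $\Delta=f-h\ne0$. By the boundary values, every monomial of $\Delta$ contains a variable of $x'$ and a variable of $y'$. Let $\mathfrak m$ be the ideal generated by $x'$ and $y'$. Let $\ell\ge2$ be the least degree in these variables of a monomial of $\Delta$, so that $\Delta\in\mathfrak m^\ell$.

Differentiating by a variable in $A\cup B$ preserves every power of $\mathfrak m$. Differentiating by any other variable lowers the power by at most one. Each of the three factors on the right of (7) involves at most one derivative of the second kind. Each factor is therefore the same for $H$ and $G$ modulo $\mathfrak m^{\ell-1}$. It follows that

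$$\partial_i\partial_j\Delta\in\mathfrak m^{\ell-1}\qquad(i\in S\setminus A,\ j\in S'\setminus B).$$

Now take a monomial of $\Delta$ of degree $\ell$ in $(x',y')$, and choose such $i,j$ with $x_iy_j$ dividing it. In characteristic zero it contributes a nonzero monomial to $\partial_i\partial_j\Delta$, of degree $\ell-2$ in $(x',y')$. No other monomial cancels it. This is a contradiction. ∎

The case $k=0$ is included. It reads $f(x;y)=f(x;0)+f(0;y)-f(0;0)$.

**Example.** Let $f=\alpha\beta$, where $\alpha=x_1+x_2+x_1x_2$ and $\beta=y_1+y_2^2$. Choose $x_1$ and $y_1$ as the variables in $A$ and $B$. Then $\Phi=\alpha b+a\beta-ab$. Its critical point is $a=\alpha$, $b=\beta$, and its critical value is $\alpha\beta$. The new variables take on the values of the hidden messages, although (5) refers only to restrictions of $f$.

## 5 Finding Cuts

Lemma 2 makes progress when $k$ is small compared with both sides of the cut. For $V\subseteq[n]$ and $S\subseteq V$, put

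$$\rho(S)=\operatorname{rank}H(0)[S,V\setminus S].$$

We call $S$ *thin* if $3\rho(S)<\min(|S|,|V\setminus S|)$.

We use two published facts. The cut-rank function $\rho$ is submodular (Oum & Seymour, 2006). A rational-valued submodular function can be minimized in polynomial time from its values (Schrijver, 2000).

**Lemma 3.** *Suppose that $f$ has Hessian width at most $r\ge1$ and that $H(0)$ is given.*

1. *If $|V|>9r+2$, a thin set can be found in time $2^{O(r)}\mathrm{poly}(n)$.*
2. *If $|V|>324r^2$, a thin set can be found in randomized time $\mathrm{poly}(n)$.*

*Proof.* Let $\sigma\in[-1,1]^V$ have sum zero, and write $\sigma(S)=\sum_{i\in S}\sigma_i$. Since $\sigma(S)=-\sigma(V\setminus S)$, we have $\sigma(S)\le\min(|S|,|V\setminus S|)$. Thus any set on which the submodular function $3\rho-\sigma$ is negative is thin. We minimize this function for several choices of $\sigma$.

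Each cut of the unknown tree, restricted to $V$, has $\rho\le r$. It is therefore enough that one of our choices satisfies $\sigma(S^*)>3r$ for such a cut $S^*$.

For the first claim, fix $W\subseteq V$ of size $9r+3$. Try every zero-sum vector with entries in $\{-1,0,1\}$ that is supported on $W$. A cut $S^*$ balanced for $W$ has at least $3r+1$ elements of $W$ on each side. Hence some choice gives $\sigma(S^*)=3r+1$.

For the second claim, let $m=|V|$ and let $S^*$ be balanced for $V$. Draw independent uniform signs $\xi_i$, let $\bar\xi$ be their mean, and put $\sigma_i=(\xi_i-\bar\xi)/2$. The random variable

$$X=2\sigma(S^*)=\sum_i\xi_i\big(\mathbf 1[i\in S^*]-|S^*|/m\big)$$

is symmetric. It satisfies $\mathbb EX^2=|S^*|(m-|S^*|)/m\ge2m/9$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\Pr[X^2\ge m/9]\ge1/12$. So with probability at least $1/24$ we have $\sigma(S^*)\ge\sqrt m/6>3r$. We repeat $O(\log(1/\delta))$ times. ∎

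## 6 Representation by Small Restrictions

We now split repeatedly, until every restriction has at most $\kappa$ variables. Here $\kappa$ is $9r+2$ or $324r^2$, according to which part of Lemma 3 is used.

---

**Algorithm 1** Learning a function of low Hessian width

**In:** Query access to $f$, a width bound $r$, a degree $d$, and $\kappa$.
**Out:** A circuit.

1. Translate a random point to the origin, and compute $H(0)$.
2. Compute $\Psi=\mathrm{Split}([n])$, where $\mathrm{Split}(V)$ is defined as follows.
   - If $|V|\le\kappa$, return the symbol $f_V(x_V)$.
   - Otherwise, find a thin set $S$ and put $S'=V\setminus S$. Choose a largest invertible submatrix $H(0)[A,B]$ of $H(0)[S,S']$.
   - Let $\Psi_1,\Psi_2,\Psi_3$ be the results of Split on $S\cup B$, $A\cup S'$ and $A\cup B$, with disjoint sets of auxiliary variables $u_1,u_2,u_3$. Return
   $$\Psi_1(x_S,b;u_1)+\Psi_2(a,x_{S'};u_2)-\Psi_3(a,b;u_3), \tag{8}$$
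   with auxiliary variables $u=(a,b,u_1,u_2,u_3)$.
3. Learn each restriction $f_C$ that occurs in $\Psi$.
4. Output the circuit for $\operatorname{crit}_u\Psi$ given by Lemma 5, with the translation undone.

---

**Lemma 4.** *If $f$ is regular, Step 2 makes at most $n^2$ splits. Its result $\Psi$ is a signed sum of at most $2n^2+1$ restrictions and has at most $n^3$ auxiliary variables. It is nondegenerate in $u$, and $\operatorname{crit}_u\Psi=f$.*

*Proof.* A split replaces a set of size $s+t$ by sets of sizes $s+k$, $t+k$ and $2k$, where $3k<\min(s,t)$. The sum of the squared sizes changes by

$$2k(s+t)+6k^2-2st<\tfrac43st+\tfrac23st-2st=0.$$

This sum is a nonnegative integer that starts at $n^2$, so there are at most $n^2$ splits. Each split adds two terms and at most $n$ auxiliary variables.

We prove by induction that $\mathrm{Split}(V)$ is nondegenerate and has critical value $f_V$. This is clear if there is no split.

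Otherwise, the mixed Hessian of $f_V$ is $H[S,S']$ with the variables outside $V$ set to zero. By (4), its rank is at most $k=|A|$. So Lemma 2 applies to $f_V$. Let $\Phi$ be the corresponding expression (5).

By induction, (8) is nondegenerate in $(u_1,u_2,u_3)$, and its critical value in these variables is $\Phi$. By the first formula in (2), the gradient of (8) in $(a,b)$ vanishes at the origin. By the second, the invertible matrix $\nabla^2_{a,b}\Phi(0)$ is the Schur complement of the invertible $(u_1,u_2,u_3)$ block in the Hessian of (8) with respect to $u$. Thus (8) is nondegenerate in all of $u$.

Substituting the critical point of $\Phi$ into the inner critical points gives a critical point of (8) with value $f_V$. Uniqueness completes the induction. ∎

The recursion may be deep, so solving for the nested critical points one at a time could take exponential time. Lemma 4 allows us to solve for all of them together.

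**Lemma 5.** *Let $f$ be regular. Suppose that for each $f_C$ in $\Psi$ we have a circuit of size at most $s$ that agrees with $f_C$ in all degrees up to $d+1$. Then in time $s\cdot\mathrm{poly}(n,d)$ we can construct a circuit for the part of $f$ of degree at most $d$.*

*Proof.* The matrix $Q=\nabla_u^2\Psi(0)$ is determined by $H(0)$. Introduce a new variable $\tau$ and consider the iteration

$$u^{(0)}=0,\qquad u^{(j+1)}=u^{(j)}-Q^{-1}(\nabla_u\Psi)(\tau x,u^{(j)}). \tag{9}$$

Its fixed point is $u^*(\tau x)$, and all its iterates are divisible by $\tau$.

The Jacobian of the update with respect to $u$ vanishes at $\tau=0$, $u=0$. Hence, if two vectors are divisible by $\tau$ and agree modulo $\tau^j$, their images agree modulo $\tau^{j+1}$. It follows that $u^{(d)}\equiv u^*(\tau x)\pmod{\tau^{d+1}}$, and therefore

$$\Psi(\tau x,u^{(d)})\equiv f(\tau x)\pmod{\tau^{d+1}}.$$

The sum of the coefficients of $\tau^0,\dots,\tau^d$ is the desired polynomial.

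All arguments of the $f_C$ are divisible by $\tau$. Their terms of degree above $d+1$ therefore affect neither values nor gradients modulo $\tau^{d+1}$, and we may use the given circuits. The gradient of a circuit of size $s$ has a circuit of size $O(s)$ (Baur & Strassen, 1983). Each operation on truncated series takes $O(d^2)$ gates, and the entries of $Q^{-1}$ are constants. ∎

## 7 Tensor Networks on Few Variables

For general gates, Step 3 is dense interpolation. For a tensor network of rank $r$, this would cost time exponential in $r$. We avoid this cost by using a relation that holds among any $O(\log r)$ variables. Related arguments, which exploit small sets of variables or reconstruct a polynomial from an equation it satisfies, appear in work on identity testing (Kabanets & Impagliazzo, 2004; Forbes et al., 2014; Guo et al., 2022).

**Lemma 6.** *A polynomial $g$ in $m$ variables, of degree at most $d$ and tree rank at most $r\ge2$, can be learned exactly in randomized time $(mr)^{O(\log r)}\mathrm{poly}(d)$.*

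*Proof.* We may assume $m\ge2$. Put $\ell=3\lceil\log_2(r+1)\rceil$, and choose random points $p,e\in\mathbb F^m$. For $X\subseteq[m]$, define

$$G_X=g(x_X,p_{[m]\setminus X}).$$

Let $\mathcal X$ consist of the sets with fewer than $\ell$ elements, together with the sets that become an initial segment of $[m]$ when their $\ell$ largest elements are deleted. Then $[m]\in\mathcal X$ and $|\mathcal X|\le(m+1)^{\ell+1}$. We compute $G_X$ for all $X\in\mathcal X$ in order of size.

*Small sets.* By (3) at the leaf $i$, the univariate restrictions of $g$ to $x_i$ span a space $L_i$ of dimension $r_i\le r$. Write $g=\sum_{j\le r_i}g_j(x_i)h_j$, where the $g_j$ are a basis of $L_i$ and the $h_j$ are linearly independent. The determinant of the values of the $h_j$ at $r_i$ indeterminate points is a nonzero polynomial. So $r$ random restrictions span $L_i$ with high probability.

We interpolate these restrictions and select $r_i$ points of $\{0,\dots,d\}$ on which evaluation is an isomorphism from $L_i$ to $\mathbb F^{r_i}$. Interpolating one variable at a time then recovers $G_X$ from at most $r^{|X|}$ queries. We do this whenever $|X|<\ell$.

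*Large sets.* Let $X=P\cup U$, where $U$ consists of the $\ell$ largest elements of $X$ and $P$ is an initial segment. For every $Y\subsetneq U$, the smaller set $P\cup Y$ belongs to $\mathcal X$.

For a partition $U=U_1\cup U_2$, form the matrix

$$N[Y_1,Y_2]=G_{P\cup Y_1\cup Y_2},\qquad Y_1\subseteq U_1,\quad Y_2\subseteq U_2.$$

Let $N^\circ$ be $N$ with row $U_1$ and column $U_2$ deleted. For the moment, regard $p$ as a vector of indeterminates. We claim that some partition satisfies $\operatorname{rank}N^\circ=\operatorname{rank}N$ over $\mathbb F(x,p)$.

Take the partition given by a tree edge balanced for $U$. By (3), $N$ has rank at most $r$. It has at least $2^{\ell/3}>r$ rows, so some row lies in the span of the others. For $i\in U_1$, exchanging $x_i$ and $p_i$ is an automorphism of $\mathbb F(x,p)$ that sends row $Y_1$ to row $Y_1\triangle\{i\}$. These exchanges act transitively on the rows. Hence every row lies in the span of the others. The same holds for columns, which proves the claim.

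For each partition, we query the entries of $N$ at the numerical point $(e,p)$. With high probability, the numerical ranks of all the matrices $N$ and $N^\circ$ equal their ranks over $\mathbb F(x,p)$. This follows from the Schwartz–Zippel lemma, applied to one nonzero minor of maximum size in each of at most $2^{\ell+1}|\mathcal X|$ matrices. These minors have degree at most $2^\ell d$.

We can thus find a partition as in the claim, together with a largest submatrix $N[I,J]$ of $N^\circ$ that is invertible at $(e,p)$. With $p$ fixed at its numerical value, (1) gives the identity

$$G_X=N[U_1,J]\,N[I,J]^{-1}N[I,U_2]. \tag{10}$$

Every entry on the right has already been computed.

*Removing divisions.* As in Strassen (1973), substitute $e+\tau(x-e)$ for $x$ and compute modulo $\tau^{d+1}$. Each matrix inverted in (10) has a known invertible constant term, so its inverse is given by a truncated geometric series. Summing the coefficients obtained for $G_{[m]}$ gives $g$. The work for each $X$ is $r^{O(\ell)}\mathrm{poly}(m,d)$. ∎

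## 8 Discussion

The representation requires a regular base point. For example, the Hessian of $f=x^2y^2$ vanishes at the origin, and using (5) there with $k=0$ would give zero.

Regularity places no condition on the target, because the learner chooses the base point. For each of the $3^n$ pairs in (4), fix a nonzero minor of maximum size, taking the empty minor if the matrix is zero. If $f$ has degree at most $d$, each minor has degree at most $nd$. Choose the coordinates of $z$ uniformly from $\{1,\dots,\lceil3^nnd/\delta\rceil\}$. By the Schwartz–Zippel lemma, all the minors are nonzero at $z$ with probability at least $1-\delta$. In that case $f(z+\cdot)$ is regular.

The coordinates of $z$ have $O(n+\log(d/\delta))$ bits. The Hessian at $z$ is obtained with $O(n^2d)$ queries, by interpolating along the coordinate directions and their pairwise sums.

If $f$ is real analytic near a cube, a uniform point of the cube gives a regular Taylor series with probability one. Indeed, each minor either vanishes identically or vanishes on a set of measure zero.

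The algorithm returns a general circuit. It does not recover the network or an optimal variable order, so it is consistent with the hardness result of Bhargava et al. (2024). It also relies on exact answers, and we claim no stability under noise.

## 9 Query and Time Complexity

We first state the general reduction, and then its consequences for each model class.

**Theorem 1.** *Let $f$ be a polynomial in $n$ variables, of degree at most $d$ and Hessian width at most $r\ge1$. In randomized time $\mathrm{poly}(n,d)$ one can find at most $2n^2+1$ restrictions of $f$, each to at most $324r^2$ variables, with the following property. Given circuits of size $s$ for these restrictions, a circuit for $f$ can be constructed in time $s\cdot\mathrm{poly}(n,d)$. In time $2^{O(r)}\mathrm{poly}(n,d)$, the same can be achieved with at most $9r+2$ variables per restriction.*

*Proof.* Run Algorithm 1. By Section 8, the translated polynomial is regular with high probability. Apply Lemma 3 with failure probability $O(\delta/n^2)$ at each split, and then apply Lemmas 4 and 5. ∎

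**Theorem 2.** *Let $f$ be a polynomial in $n$ variables, of degree less than $q\ge2$ in each, computed by an unknown network of treewidth at most $w\ge1$. A circuit equal to $f$ can be learned from evaluation queries in randomized time*

$$q^{O(w)}\,\mathrm{poly}(n).$$

*Over $\mathbb R$, for $n\ge w$, every exact learner for this class needs at least $q^w$ queries in the worst case.*

*Proof.* By Lemma 1, the last part of Theorem 1 applies with $r=2w+2$ and $d\le nq$. Each restriction has at most $18w+20$ variables. We recover it by interpolation on a grid of at most $q^{18w+20}$ points.

For the lower bound, a single gate with $w$ inputs has treewidth $w$. It can compute any polynomial in a space of dimension $q^w$. Give this polynomial independent Gaussian coefficients. After fewer than $q^w$ adaptive queries, its conditional law is a nondegenerate Gaussian on an affine space of positive dimension. Any output is then correct with probability zero. ∎

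**Theorem 3.** *Let $f$ be a polynomial in $n$ variables, of degree at most $d$ and tree rank at most $r\ge2$ on an unknown tree. A circuit equal to $f$ can be learned from evaluation queries in randomized time*

$$r^{O(\log r)}\,\mathrm{poly}(n,d).$$

*In particular, ROABPs of width $w\ge2$ in an unknown order can be learned in time $w^{O(\log w)}\mathrm{poly}(n,d)$.*

*Proof.* By Lemma 1, the Hessian width is at most $r$. The polynomial-time part of Theorem 1 gives restrictions on $m\le324r^2$ variables. Each has tree rank at most $r$, so Lemma 6 learns it in time $r^{O(\log r)}\mathrm{poly}(d)$. For ROABPs, take $r=w^2$. ∎

**Example.** Consider a graphical model of treewidth $t\ge1$ with $n$ observed variables and any number of hidden ones, each having at most $k$ states. The likelihood of soft evidence $\lambda$ is

$$f(\lambda)=\sum_{o_1,\dots,o_n}\Pr(o_1,\dots,o_n)\prod_{i=1}^n\lambda_{i,o_i}.$$

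Build a tree on the observed variables as in Lemma 1. The two sides of each cut are independent given a bag, so the cut has rank at most $k^{t+1}$. Replace leaf $i$ by any tree on the variables $\lambda_{i,\cdot}$. The polynomial $f$ is linear in these variables, and their coefficients span a space of dimension at most $k$. The new cuts therefore have rank at most $k+1$.

By Theorem 3, exact likelihood queries yield a circuit for all observed marginals in time $2^{O(t^2\log^2k)}\mathrm{poly}(n)$. This needs no knowledge of the graph and no rank condition on its tables.

The representation also applies to gates that are not polynomials, such as the activations of a smooth neural network.

**Theorem 4.** *Let $f$ be computed near $[-1,1]^n$ by an unknown network of treewidth at most $w\ge1$ with real analytic gates. Suppose that $f$ extends holomorphically to a neighborhood of the closed polydisc of radius $5$, where $|f|\le M$. Let $0<\varepsilon\le M/4$. Using*

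$$\big(\log_2(M/\varepsilon)\big)^{O(w)}\,\mathrm{poly}(n)$$

*operations and exact partial derivatives of $f$ at one random point, one can construct, with probability one, a circuit within $\varepsilon$ of $f$ on all of $[-1,1]^n$.*

*Proof.* Choose $z$ uniformly in the cube, and put $d=\lceil\log_2(M/\varepsilon)\rceil$. The Taylor series at $z$ is regular almost surely, and it has Hessian width at most $2w+2$.

Run Algorithm 1 with $\kappa=18w+20$. In Step 3, query the at most $(d+2)^\kappa$ Taylor coefficients of degree at most $d+1$ of each restriction. Lemma 5 gives a circuit for the Taylor polynomial of $f$ of degree $d$.

For $x$ in the cube, the function $\tau\mapsto f(z+\tau(x-z))$ is holomorphic and bounded by $M$ on $|\tau|\le2$. By Cauchy's estimate, its $j$th coefficient has absolute value at most $M2^{-j}$. The truncation error at $\tau=1$ is therefore at most $M2^{-d}\le\varepsilon$. ∎

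## 10 Conclusion

Small width is enough for exact learning from evaluation queries, even when the graph and the gates are unknown. The Hessian at one point selects a polynomial number of small restrictions, and a single critical point computation reassembles the function from them. For networks of treewidth $w$, the resulting cost is optimal up to the constant in the exponent and a polynomial factor in $n$.

For tensor networks, our dependence on the rank is quasi-polynomial, and we have not obtained time $\mathrm{poly}(n,d,r)$. By Theorem 1, it would suffice to obtain that bound for $O(r^2)$ variables. Learning from noisy evaluations and learning in small characteristic are also not covered by our analysis.

## References

Abelson, H. Lower bounds on information transfer in distributed computations. *Journal of the ACM*, 27(2), 1980.

Ballani, J. and Grasedyck, L. Tree adaptive approximation in the hierarchical tensor format. *SIAM Journal on Scientific Computing*, 36(4), 2014.

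Baur, W. and Strassen, V. The complexity of partial derivatives. *Theoretical Computer Science*, 22(3), 1983.

Beimel, A., Bergadano, F., Bshouty, N. H., Kushilevitz, E., and Varricchio, S. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47(3), 2000.

Bhargava, V., Dutta, P., Ghosh, S., and Tengse, A. The complexity of order-finding for ROABPs. arXiv:2411.18981, 2024.

Blanc, M., Dwivedi, P., Hansen, M. R. D., Limaye, N., and Mahajan, M. Tight lower bounds for algebraic communication and applications. arXiv:2609.17082, 2026.

Bshouty, D. and Bshouty, N. H. On interpolating arithmetic read-once formulas with exponentiation. *Journal of Computer and System Sciences*, 56(1), 1998.

Bshouty, N. H., Hancock, T. R., and Hellerstein, L. Learning arithmetic read-once formulas. *SIAM Journal on Computing*, 24(4), 1995.

Cohen, O. I. Learning the topology of tree tensor networks with optimal copy complexity. arXiv:2611.38807, 2026.

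Forbes, M. A., Saptharishi, R., and Shpilka, A. Hitting sets for multilinear read-once algebraic branching programs, in any order. In *Symposium on Theory of Computing*, 2014.

Guillemin, V. and Sternberg, S. *Semi-Classical Analysis*. International Press, 2013.

Guo, Z., Kumar, M., Saptharishi, R., and Solomon, N. Derandomization from algebraic hardness. *SIAM Journal on Computing*, 51(2), 2022.

Hsu, D., Kakade, S., and Zhang, T. A spectral algorithm for learning hidden Markov models. In *Conference on Learning Theory*, 2009.

Kabanets, V. and Impagliazzo, R. Derandomizing polynomial identity tests means proving circuit lower bounds. *Computational Complexity*, 13, 2004.

Klivans, A. and Shpilka, A. Learning restricted models of arithmetic circuits. *Theory of Computing*, 2, 2006.

LeCun, Y. A theoretical framework for back-propagation. In *Proceedings of the Connectionist Models Summer School*, 1988.

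Marušić, I. and Worrell, J. Complexity of equivalence and learning for multiplicity tree automata. *Journal of Machine Learning Research*, 16, 2015.

Oseledets, I. and Tyrtyshnikov, E. TT-cross approximation for multidimensional arrays. *Linear Algebra and its Applications*, 432(1), 2010.

Oum, S. and Seymour, P. Approximating clique-width and branch-width. *Journal of Combinatorial Theory, Series B*, 96(4), 2006.

Parikh, A. P., Song, L., Ishteva, M., Teodoru, G., and Xing, E. P. A spectral algorithm for latent junction trees. In *Uncertainty in Artificial Intelligence*, 2012.

Poggio, T., Mhaskar, H., Rosasco, L., Miranda, B., and Liao, Q. Why and when can deep-but not shallow-networks avoid the curse of dimensionality: a review. *International Journal of Automation and Computing*, 14(5), 2017.

Schrijver, A. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 80(2), 2000.

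Shpilka, A. and Volkovich, I. On reconstruction and testing of read-once formulas. *Theory of Computing*, 10, 2014.

Strassen, V. Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 264, 1973.

Svitkina, Z. and Fleischer, L. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6), 2011.
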